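# When Is an Imperfect Labeler Better than a Perfect One?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a labeler who flips labels and abstains near the decision boundary can be more useful than one who always answers correctly. For semi-algebraic classifiers on $[0,1]^d$, a perfect labeler must be queried $\tilde\Theta(1/\epsilon)$ times to reach error $\epsilon$. We determine the query complexity with an imperfect labeler, up to logarithmic factors, under the conditions of Yan, Chaudhuri and Javidi. Suppose that at distance $\Delta$ from the boundary the labeler answers with probability $\Delta^\alpha$ and beats guessing by $\Theta(\Delta^\beta)$. Then it needs polynomially fewer queries than the perfect labeler exactly when $\alpha+2\beta<1$, and the optimal exponent of $1/\epsilon$ in this range is
$$1-\frac{1-\alpha-2\beta}{d-2\beta(d-1)}.$$
Our algorithm knows neither the abstention rate nor the noise rate. Our lower bounds apply to algorithms that know both.

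## 1 Introduction

An active learner chooses points, asks a labeler about them, and tries to find an accurate classifier with few queries. Yan, Chaudhuri and Javidi [21] studied labelers who may return a wrong label or abstain, and who do so more often close to the decision boundary. For thresholds and smooth boundary fragments, they showed that a learner can use the abstentions to avoid paying for the noise.

For those classes the labeler's imperfection is still a cost. The boundary crosses each vertical line once, so a perfect labeler would allow binary search. Most classes, such as unions of intervals or boxes, have a second difficulty: the target may contain a small region that the learner has not hit. A perfect labeler gives no warning of such a region, and ruling it out takes $\Omega(1/\epsilon)$ queries.

An abstaining labeler does give a warning, because it hesitates near the hidden region. This suggests our question: *can a learner be better off with the imperfect labeler?*

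We answer it for semi-algebraic classifiers of bounded complexity. These include unions of boxes or balls, decision trees, polynomial threshold functions and ReLU networks, each of fixed size. Suppose that at distance $\Delta$ from the boundary the labeler answers with probability $\Delta^\alpha$, where $\alpha>0$, and that an answer is wrong with probability $\frac12(1-C\Delta^\beta)$. We show that the query complexity is $\tilde\Theta(\epsilon^{-\rho(\alpha,\beta)})$, where
$$
\rho(\alpha,\beta)=\begin{cases}1-\dfrac{1-\alpha-2\beta}{d-2\beta(d-1)}&\text{if }\alpha+2\beta<1,\\[2mm] \alpha+2\beta&\text{if }\alpha+2\beta\ge1.\end{cases}\tag{1}
$$
Every abstention counts as a query here. For example, the square-root abstention rate used as an illustration in [21], combined with bounded noise, gives $\epsilon^{-1/2}$ on the line and $\epsilon^{-3/4}$ in the plane.

If only answered queries are counted, the exponent is $\rho(0,\beta)$ for every $\alpha$. With bounded noise this is an exponential saving on the line. In higher dimensions it matches an oracle that reveals both the true label and the exact distance to the boundary. We also give matching bounds for abstention rates that are not powers.

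The algorithm has two main ingredients. The first is a test that certifies that a point is far from the boundary, although the abstention rate is unknown. The second is a way to carry one expensive label to many points along certified paths. The denominator in (1) comes from balancing the cost of a path against the cost of a fresh label.

### 1.1 Related work

Our labelers are those of [20, 21], with the noise model of Castro and Nowak [7]. These papers treat thresholds and boundary fragments, where no region can be hidden. Nguyen et al. [17] study abstention feedback in a Bayesian pool-based setting. In [18, 24] it is the classifier that abstains, which changes the loss.

The closest precedent for our question is the observation of Ahfock and McLachlan [1] that informatively missing labels can give a smaller asymptotic error than complete labels in a Gaussian model. Setoudehtazangi and McLachlan [19] develop active designs for regular parametric models with informative abstention. Those analyses use Fisher information and concern the leading constant of the risk. Here the response model is nonparametric and the gain is in the exponent.

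The $\Omega(1/\epsilon)$ barrier is classical [8, 10]. It can be avoided by dropping the requirement that the learner know when it is done [3]. It can also be avoided through richer queries, such as class-conditional queries [2], search queries [4], and comparisons of distances to a hyperplane [15]. We keep ordinary label queries and require the learner to stop with a guarantee.

Several of our tools are borrowed. That a distance certifies an empty ball is the basis of sphere tracing [12] and proximity search [11]. Our search for paths uses halving, as in [14], and reduces the version space to a constant number of members through the dual VC dimension, as in [16]. The geometric estimates come from [22, 23].

## 2 Settings

**Notation.** Distances are in the sup norm, and $\mathcal X=[0,1]^d$. For $x\in\mathbb R^d$, write $\tilde x=(x_1,\dots,x_{d-1})$. Dyadic cubes are the closed cubes of the dyadic subdivisions of $\mathcal X$. The centers of those with side $s$ form the lattice $\Lambda_s$, and $[x]_s$ is a nearest lattice point to $x$. We take $\epsilon,\delta\le\frac12$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln\frac1{\epsilon\delta}$. Implied constants may depend on the parameters $d,k,\kappa,C,\beta,R$ introduced below.

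**Definition.** A subset of $\mathbb R^d$ has *complexity at most $k$* if it is a Boolean combination of sign conditions on at most $k$ polynomials of degree at most $k$. The class $\mathcal H=\mathcal H_k$ consists of the intersections of these sets with $\mathcal X$, other than $\emptyset$ and $\mathcal X$.

For $G\in\mathcal H$, let $\partial G$ be its boundary relative to $\mathcal X$, which is nonempty. The *depth* of $x$ is $\Delta_G(x)=\operatorname{dist}(x,\partial G)$. The target is an unknown $G^*\in\mathcal H$. The true label of $x$ is $\mathbb 1[x\in G^*]$, and we write $\Delta=\Delta_{G^*}$.

The learner may query any $x\in\mathcal X$. The labeler returns $Y\in\{0,1,\perp\}$, drawn afresh from a distribution that depends on $x$ and $G^*$. The response $\perp$ is an abstention, and the other responses are *labels*. Let $p(x)=P(Y\ne\perp\mid x)$.

An algorithm is *$(\epsilon,\delta)$-correct* with a labeler if, for every $G^*\in\mathcal H$, with probability at least $1-\delta$ it stops and outputs $\hat G$ with $\operatorname{vol}(\hat G\triangle G^*)\le\epsilon$. For boundary fragments this is the $L^1$ loss of [21]. The *query complexity* is the least budget of queries within which this guarantee can be met. The *label complexity* is defined in the same way, counting labels only.

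### 2.1 Conditions

We state the three conditions of [21] in terms of depth.

**Condition 1.** For a known constant $\kappa\ge1$:

- (abstention) If $\Delta(x)\ge\kappa\Delta(x')$, then $p(x)\ge p(x')$.
- (noise) A label returned at any point is wrong with probability at most $\frac12$.

**Condition 2.** For some $C\in(0,1]$, some $\beta\ge0$, and some nondecreasing $f:[0,1]\to[0,1]$ that is positive on $(0,1]$:

- (abstention) $p(x)\ge f(\Delta(x))$.
- (noise) A label returned at $x$ is wrong with probability at most $\frac12(1-C\Delta(x)^\beta)$.

**Condition 3.** For some $R>1$, if $\Delta(x)\ge R\Delta(x')$, then $p(x)\ge2p(x')$.

Our algorithms know $d,k,\kappa$. They do not know $f,C,\beta$ or $R$.

The slack $\kappa$ makes the choice of distance immaterial. For instance, the vertical distance used in [21] is within a constant factor of the depth when the boundary is a Lipschitz graph with values in $(0,1)$. In that case the three conditions of [21] together imply ours.

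For lower bounds we use the labeler $L_f$ that meets both parts of Condition 2 with equality. It satisfies Condition 1 with $\kappa=1$. It satisfies Condition 3 whenever $f(a/R)\le f(a)/2$ for all $a$, as is the case for $f(a)=a^\alpha$ with $R=2^{1/\alpha}$. The *perfect labeler* always returns the true label. It satisfies Conditions 1 and 2, but not Condition 3.

## 3 Learning unions of intervals

When $d=1$, the members of $\mathcal H$ are unions of a bounded number of intervals. This case already requires the depth test. We write the algorithm for general $d$, since only one subroutine will change in Section 4.

### 3.1 Algorithm

We fix a pool $\mathcal P\subset\mathcal X$ of $O(\frac1\epsilon\ln\frac1\epsilon)$ points whose empirical measure $\mu$ satisfies
$$
\mu(S)\le2\operatorname{vol}(S)+\epsilon/8,\qquad \operatorname{vol}(S)\le2\mu(S)+\epsilon/8\tag{2}
$$
for every set $S$ of the form $G\triangle G'$ or $\{\Delta_G\le r\}$, with $G,G'\in\mathcal H$. Such a pool exists by Lemma 9. The aim is to label most of the pool without querying most of it.

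Algorithm 1 works from coarse scales to fine ones. If a lattice point is certified to be deep, its label holds throughout its cell. The constant $M$ is a power of two that depends only on $d,k,\kappa$ (Lemma 8). The parameter $W$ is a guess at the resolution of the depth test.

> **Algorithm 1** (input: $\epsilon,\delta$)
>
> For $W=M,2M,4M,\dots$, run the following *round*. Set $U\leftarrow\mathcal P$ and discard earlier labels and calibrations. Then, for $s=\frac1{2MW},\frac1{4MW},\frac1{8MW},\dots$:
>
> 1. If $\mu(U)\le\epsilon/4$, output any $G\in\mathcal H$ that agrees with the labels assigned to the pool, and stop.
> 2. If no $G\in\mathcal H$ has $\Delta_G\le8W^2s$ on all of $U$, abandon the round.
> 3. Set $Z\leftarrow\{[x]_s:x\in U\}$ and $T\leftarrow\{z\in Z:\mathrm{Deep}(z,2Ws)\text{ returns true}\}$.
> 4. Call $\mathrm{Label}(T,s)$.
> 5. Give each $x\in U$ with $[x]_s\in T$ the label of $[x]_s$, and remove it from $U$.
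>
> When $d=1$, $\mathrm{Label}(T,s)$ takes each $z\in T$ and calls $\mathrm{Vote}(z,j)$ for $j=1,2,4,\dots$ until it returns a label.

A short wait for an answer suggests that a point is deep. However, we do not know how waiting times translate into distances. Procedure 2 obtains a reference from the geometry of $\mathcal H$.

In *every* dyadic cube of side $Ms$, at least half of the volume has depth at least $\kappa s$. So a point that answers much faster than a random point of any such cube must have depth greater than $s$. To make the test sensitive, we use the slowest cube we can find, and follow it from each scale to the next.

> **Procedure 2** (depth test and voting)
>
> Each call to Time, Deep or Vote is an *experiment*. The $i$-th experiment of the whole run uses $m=\lceil8\ln(8i^2/\delta)\rceil$.
>
> **Time$(Q)$.** Query independent uniform points of $Q$ until $m$ labels arrive. Return the number of queries divided by $m$.
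>
> **Calibrate$(s)$**, for dyadic $s\le1/M$. This is run once per round, when first needed. If $s=1/M$, the only candidate is $\mathcal X$. Otherwise, the candidates are the dyadic cubes of side $Ms$ within distance $Ws$ of the cube $Q_{2s}$ chosen by Calibrate$(2s)$. Call Time on each candidate. Let $t_s$ be the largest value, attained at $Q_s$.
>
> **Deep$(x,s)$.** Query $x$ at most $mt_s/9$ times. Return true as soon as $m$ labels have arrived, and false if they do not arrive.
>
> **Vote$(x,j)$.** Query $x$ until $jm$ labels arrive. If the counts of 0 and 1 differ by more than $m\sqrt j$, return the majority label. Otherwise return "undecided".

### 3.2 Analysis

Condition 1 alone makes the stopping rule safe.

**Theorem 1.** *Let $d=1$. Under Condition 1, the probability that Algorithm 1 stops with error greater than $\epsilon$ is at most $\delta$.*

**Theorem 2.** *Let $d=1$. Under Conditions 1–3 there is a constant $c_0>0$ such that, with probability at least $1-\delta$, Algorithm 1 stops with error at most $\epsilon$ after $\tilde O\big(\epsilon^{-2\beta}/f(c_0\epsilon)\big)$ queries and $\tilde O(\epsilon^{-2\beta})$ labels.*

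### 3.3 Lower Bounds

All our lower bounds assume that $k>2d$, that $\delta\le1/40$, and that $\epsilon$ is small enough in terms of $d$. The first is the classical barrier. We state it in a form that shows it is not caused by a few exceptional targets.

**Theorem 3.** *Let $d\ge1$. An algorithm that is $(\epsilon,\delta)$-correct on $\mathcal H_k$ with the perfect labeler makes $\Omega(1/\epsilon)$ queries, with probability at least $\frac12$, on every target in $\mathcal H_{k-2}$.*

**Theorem 4.** *Let $d=1$. With $L_f$, the query complexity is $\Omega\big(\epsilon^{-2\beta}/f(8\epsilon)\big)$ and the label complexity is $\Omega(\epsilon^{-2\beta})$.*

### 3.4 Remarks

Theorems 2 and 3 do not conflict with the data processing inequality. The imperfect labeler's response depends on the depth of the query, so it cannot be simulated from the true label at that point.

It is observed in [21] that one kind of feedback always suffices for their rates: labels under Condition 2, and abstentions under Condition 3. In particular, $\beta$ disappears under Condition 3. This is special to their classes. Here Theorem 3 shows that informative abstentions are needed to beat $1/\epsilon$, while Theorem 4 shows that the noise must still be paid for. Abstentions locate a boundary, but they do not reveal whether the label changes across it or whether it surrounds a very thin piece.

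## 4 The multidimensional case

For $d\ge2$, a region can hide between two sheets of the boundary. If the sheets are about $s$ apart, a hidden region of volume at least $\epsilon$ and width at least $s$ needs width about
$$w=\max\{s,(\epsilon/s)^{1/(d-1)}\}.$$
There are $w^{1-d}$ places for it. The learner can check a place by reading its label, which takes $s^{-2\beta}$ noisy labels. It can also walk across the place in steps of length $s$ to look for a wall, which takes $w/s$ labels. At least one label must be read in any case. This leads us to define
$$
N_\epsilon(s)=s^{-2\beta}+w^{1-d}\min\Big\{s^{-2\beta},\frac ws\Big\},
$$
$$
\Phi(\epsilon)=\sup_{\epsilon\le s\le1}\frac{N_\epsilon(s)}{f(s)},\qquad \Psi(\epsilon)=\sup_{\epsilon\le s\le1}N_\epsilon(s).
$$

### 4.1 Lower bounds

**Theorem 5.** *Let $d\ge2$. With $L_f$, the query complexity is $\Omega(\Phi(2^{d+2}\epsilon))$ and the label complexity is $\Omega(\Psi(2^{d+2}\epsilon))$.*

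The hard targets are unions of at most three axis-parallel boxes, two of which may have zero thickness.

The next theorem limits what any information about depth can achieve.

**Theorem 6.** *Let $d\ge2$. With an oracle that returns both $\mathbb 1[x\in G^*]$ and $\Delta(x)$ exactly, the query complexity is $\Omega(\epsilon^{-(d-1)/d})$.*

### 4.2 Algorithm and Analysis

We keep Algorithm 1 and replace its routine Label by Algorithm 3. The points of $T$ are merged into groups that are known to share a label. At level $v$, we spend about $v/s$ labels per group on paths of length $O(v)$, and the same amount on voting. Doubling $v$ finds the right balance without knowledge of $\beta$.

Straight paths do not suffice, since the points may lie in a thin curved layer whose shape is unknown. We therefore keep a finite set $V$ of candidate targets. Each path is chosen to be deep for a few members of $V$, selected so that a blocked path eliminates more than half of $V$. The constants $q$ and $K'$ come from Lemmas 9 and 10.

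> **Algorithm 3** (Label$(T,s)$ for $d\ge2$)
>
> Call $\{z\in\Lambda_s:\Delta_G(z)\ge Ws\}$ the *trace* of $G$. Among the $G\in\mathcal H$ with $\Delta_G\ge2Ws$ on $T$, keep one for each trace that occurs. These form $V$.
>
> Make each point of $T$ the representative of its own group. For $v=s,2s,4s,\dots$, until no group remains:
>
> 1. If $v\le1$, then for each dyadic cube $Q$ of side $v$, repeat Join$(Q)$ while $Q$ contains more than $K'$ representatives.
> 2. Call Vote$(z,v/s)$ at each representative $z$. If it returns a label, assign this label to the whole group, and remove the group and its representative.
>
> **Join$(Q)$.**
>
> 1. If $V$ is empty, abandon the round.
> 2. Choose $G_1,\dots,G_q\in V$ such that every lattice point lying in all their traces lies in the traces of more than half of $V$.
> 3. Find a path of length at most $K'v$ between two representatives, inside $Q\cap\bigcap_{i\le q}\{\Delta_{G_i}\ge2Ws\}$.
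> 4. Take $O(v/s)$ points along the path, including its ends, with consecutive points at most $s/2$ apart. Round them to $\Lambda_s$, and call Deep$(z,s)$ at each resulting point $z$.
> 5. If every call returns true, merge the two groups and keep one of their representatives. Otherwise, take a point $z$ whose call returned false and set $V\leftarrow\{G\in V:\Delta_G(z)<Ws\}$.

**Theorem 7.** *Let $d\ge2$. Under Condition 1, the probability that Algorithm 1, run with Algorithm 3, stops with error greater than $\epsilon$ is at most $\delta$.*

**Theorem 8.** *Let $d\ge2$. Under Conditions 1–3 there is a constant $c_0>0$ such that, with probability at least $1-\delta$, this algorithm stops with error at most $\epsilon$ after $\tilde O(\Phi(c_0\epsilon))$ queries and $\tilde O(\Psi(c_0\epsilon))$ labels.*

Theorems 5 and 8 match, up to logarithms and a constant factor in $\epsilon$, for every $f$ such that $L_f$ satisfies Condition 3. For powers they give the result announced in the introduction.

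**Theorem 9.** *Let $d\ge1$, $k>2d$ and $\delta\le1/40$. Let $f(s)=s^\alpha$ with $\alpha>0$. With $L_f$, the query complexity is $\tilde\Theta(\epsilon^{-\rho(\alpha,\beta)})$ and the label complexity is $\tilde\Theta(\epsilon^{-\rho(0,\beta)})$. Hence $L_f$ improves on the exponent of the perfect labeler in queries if and only if $\alpha+2\beta<1$, and in labels if and only if $\beta<\frac12$.*

Since $\rho(0,0)=(d-1)/d$, the label complexity under bounded noise meets the bound of Theorem 6. All these results are for fixed $d$ and $k$. We do not optimize the dependence on these parameters or the running time.

## A Proof of query complexities

### A.1 Properties of the tests in Procedure 2

The lemmas in this subsection hold in every dimension. Write $\bar p(Q)$ for the average of $p$ over $Q$.

Each experiment waits for $\ell$ labels, where $\ell=m$ or $\ell=jm$. Its queries are answered independently with a common probability $\pi$, equal to $\bar p(Q)$ or $p(x)$. Let $t$ be the number of queries needed, divided by $\ell$. For Deep, we define $t$ as if there were no cutoff. We set $t=\infty$ if $\pi=0$.

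Call the experiment *accurate* if
$$\frac1{2\pi}\le t\le\frac2\pi\tag{3}$$
and, for a vote with $\pi>0$, the sum of the labels coded as $\pm1$ is within $m\sqrt j$ of its mean. Let $\mathcal E$ be the event that all experiments are accurate.

**Lemma 1.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Condition on the history before the $i$-th experiment. By the multiplicative Chernoff bounds, (3) fails with probability at most $2e^{-\ell/8}$. By Hoeffding's inequality, the requirement on a vote fails with probability at most $2e^{-m/2}$. The total is at most $4e^{-m/8}\le\delta/(2i^2)$. Sum over $i$. ∎

**Lemma 2.** *Assume Condition 1 and $\mathcal E$. No vote returns a wrong label. If Deep$(x,s)$ returns true, then $\Delta(x)>s$, and every point of $\mathcal X$ within distance $s$ of $x$ has the same true label as $x$.*

*Proof.* The mean of a vote's sum is zero or has the sign of the true label. A wrong decision would therefore require a deviation greater than $m\sqrt j$.

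Suppose $\Delta(x)\le s$. If $p(x)=0$, the test returns false, so assume $p(x)>0$. By Lemma 8(c), at least half of $Q_s$ has depth at least $\kappa s$. Condition 1 then gives $\bar p(Q_s)\ge p(x)/2$. By (3), the waiting time $t$ at $x$ satisfies
$$t_s\le\frac2{\bar p(Q_s)}\le\frac4{p(x)}\le8t.$$
Thus $t>t_s/9$, and the test returns false.

Finally, if $\Delta(x)>s$, the points of $\mathcal X$ within distance $s$ of $x$ form a connected set that misses $\partial G^*$. They therefore share one label. ∎

**Lemma 3.** *Assume Conditions 1 and 2 and $\mathcal E$.*

*(a) Calibrate$(s)$ makes $O(W^d)$ calls to Time. Each of these calls, and each call Deep$(x,s)$, uses at most $m$ labels and $4m/f(s)$ queries.*

*(b) If $\Delta(x)\ge s$, then Vote$(x,j)$ uses $jm$ labels and at most $2jm/f(s)$ queries. It returns a label if $j>4C^{-2}s^{-2\beta}$.*

*Proof.* There are $O(W^d)$ candidates. By Lemma 8(c), each has $\bar p(Q)\ge f(s)/2$. Hence each call to Time returns at most $4/f(s)$, and so $t_s\le4/f(s)$. This proves (a).

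In (b), the query bound follows from (3). The mean of the sum has absolute value at least $Cs^\beta jm$, which exceeds $2m\sqrt j$ for the stated $j$. ∎

**Lemma 4.** *Assume Conditions 1–3 and $\mathcal E$. Let $W\ge W_0:=2R^6M$. If $\Delta(x)\ge Ws$, then Deep$(x,s)$ returns true.*

*Proof.* The depth is continuous on $\mathcal X$ and vanishes somewhere, so it takes every value in $[0,\Delta(x)]$. Applying Condition 3 six times gives
$$\Delta(x)\ge R^6\Delta(x')\ \Longrightarrow\ p(x)\ge64\,p(x').\tag{4}$$

We show by induction that at every scale some candidate $Q^\circ$ meets $\partial G^*$. This is clear at scale $1/M$. Suppose it holds at scale $s$. Every point of $Q^\circ$ has depth at most $Ms$. Also $t_s\ge1/(2\bar p(Q^\circ))$, so
$$\bar p(Q_s)\le2/t_s\le4\bar p(Q^\circ).$$
Since $\bar p(Q^\circ)>0$, (4) shows that $Q_s$ contains a point of depth less than $R^6Ms\le Ws/2$. A dyadic cube of side $Ms/2$ containing a nearest boundary point to it is a candidate at scale $s/2$. This completes the induction.

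Now let $\Delta(x)\ge Ws$. By (4), $p(x)\ge64\bar p(Q^\circ)$. The waiting time at $x$ is therefore at most $1/(32\bar p(Q^\circ))\le t_s/16$, and the test returns true. ∎

### A.2 The one-dimensional case

We first analyze the main loop, again in every dimension.

**Lemma 5.** *Assume Condition 1 and $\mathcal E$, and suppose that Label assigns only true labels.*

*(a) Any output of Algorithm 1 has error at most $\epsilon$.*

*(b) Assume also Conditions 2 and 3. Suppose that Label always terminates, and never abandons a round with $W\ge W_0$. Then Algorithm 1 stops in a round with $W\le2W_0$. There is a constant $c_0\in(0,1)$ such that, whenever step 3 is reached:*

- *$s\ge c_0\epsilon$;*
- *$|Z|=\tilde O(s/\epsilon)$;*
- *for each dyadic $v\in[s,1]$, the set $Z$ meets $O(v^{1-d})$ dyadic cubes of side $v$.*

*Proof.* (a) By Lemma 2, every label assigned in step 5 is true. So $G^*$ is a possible choice in step 1, and any choice $\hat G$ has $\mu(\hat G\triangle G^*)\le\epsilon/4$. Now apply (2).

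(b) Suppose step 3 is reached, and let $G$ be a set that passes step 2. By (2) and Lemma 8(b),
$$\epsilon/4<\mu(U)\le As+\epsilon/8,\qquad\text{where }A=4^{d+2}KW^2.$$
Hence $s>\epsilon/(8A)$ and $\mu(U)\le2As$. In particular, every round ends.

Consider a round with $W\ge W_0$. We claim that $G^*$ always passes step 2. At the first scale this holds because $8W^2s=4W/M\ge1$. If $x$ remains in $U$ after scale $s$, then Deep$([x]_s,2Ws)$ returned false. Lemma 4 gives
$$\Delta(x)<2W^2s+s/2\le8W^2(s/2),$$
which proves the claim. Such a round is never abandoned, so the algorithm stops with $W\le2W_0$.

Thus $W$ and $A$ are bounded by constants, and the first two assertions follow. For the third, $Z$ lies within distance $9W^2v$ of $\partial G$. By Lemma 8(a), it is covered by $Kv^{1-d}$ balls of radius $10W^2v$. Each of these meets $O(1)$ dyadic cubes of side $v$. ∎

To count costs, let $\bar m$ be the largest value of $m$ in the run. A *unit at scale $s$* consists of $\bar m$ labels and $4\bar m/f(s)$ queries. By Lemma 3, a call to Time or Deep at a scale of at least $s$ costs at most one unit. A call Vote$(z,j)$ with $z\in T$ costs at most $j$ units. The calibrations needed at scale $s$ cost $O(\ln\frac1s)$ units.

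We charge every experiment at least one unit. Our bounds on the number of units will be polynomial in $1/\epsilon$ and will not involve $\bar m$. It follows that $\bar m=O(\ln\frac1{\epsilon\delta})$.

*Proof of Theorem 1.* On $\mathcal E$, Label assigns only true labels by Lemma 2. Apply Lemmas 1 and 5(a). ∎

*Proof of Theorem 2.* Work on $\mathcal E$. Points of $T$ have depth greater than $s$. By Lemma 3(b), Label spends $O(s^{-2\beta})$ units on each of them and terminates. It never abandons a round, so Lemma 5(b) applies.

Taking $v=s$ there gives $|Z|=O(1)$. Each scale therefore costs $\tilde O(s^{-2\beta})$ units. There are $O(1)$ rounds, each with $O(\ln\frac1\epsilon)$ scales, and every scale at which queries are made has $s\ge c_0\epsilon$. ∎

### A.3 The d-dimensional case

*Proof of Theorem 7.* We first check that Join is well defined. Its step 2 is possible by Lemma 9(c). By the definition of $V$, the set in its step 3 contains every representative in $Q$. There are more than $K'$ representatives in $Q$, so by Lemma 10 two of them lie in one component and are joined by a path of the required length.

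Consecutive rounded points are at distance at most $3s/2$. Their coordinates differ by multiples of $s$, so they are in fact at distance at most $s$. The two ends are lattice points and are unchanged by rounding.

Now work on $\mathcal E$. If all the tests on a path return true, Lemma 2 shows that its ends have the same true label. So all members of a group share a true label, and votes return only true labels. Apply Lemmas 1 and 5(a). ∎

*Proof of Theorem 8.* Work on $\mathcal E$, and fix one call Label$(T,s)$.

*Failed joins.* Every point $z$ tested by Join satisfies $\Delta_{G_i}(z)\ge2Ws-s/2\ge Ws$ for all $i\le q$. It therefore lies in the traces of more than half of $V$, and a failed join removes more than half of $V$. By Lemma 9(b), initially $|V|\le s^{-O(1)}$. Hence there are $O(\ln\frac1s)$ failed joins in the whole call.

*Termination.* Each successful join removes a representative. By Lemma 3(b), every vote returns a label once $v/s>4C^{-2}s^{-2\beta}$. So the call terminates, and every level that it reaches satisfies
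$$v/s\le8C^{-2}s^{-2\beta}.\tag{5}$$

By Lemma 2, $\Delta>2Ws$ on $T$. Thus $V$ initially contains a set with the same trace as $G^*$. If $W\ge W_0$, Lemma 4 shows that a point whose test returns false is outside this trace. That set is then never removed, and the round is not abandoned. Lemma 5(b) therefore applies.

*The cost of one level.* Put $\epsilon'=c_0\epsilon$ and $w=\max\{s,(\epsilon'/s)^{1/(d-1)}\}$. Let $r_v$ be the number of representatives at the start of level $v$. At this level there are at most $r_v$ successful joins and at most $r_v$ votes. Together they cost $O(r_vv/s)$ units.

If $v>1$, then $r_v\le K'$. By (5), the cost is $O(s^{-2\beta})$.

Let $v\le1$. By Lemma 5(b), $r_v\le|Z|=\tilde O(s/\epsilon')$. The same lemma gives $r_v=O(v^{1-d})$. For $v=s$, this is because each cube of side $s$ contains one lattice point. For $v>s$, it is because the preceding level left at most $K'$ representatives in each cube of side $v/2$. Since $v\ge s$,
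$$r_v=\tilde O\big(\min\{s/\epsilon',v^{1-d}\}\big)=\tilde O\big(\max\{v,w\}^{1-d}\big).$$
Using (5) for the first bound below and $d\ge2$ for the second,
$$\frac vs\max\{v,w\}^{1-d}=O\big(w^{1-d}s^{-2\beta}\big),\qquad \frac vs\max\{v,w\}^{1-d}\le\frac{w^{2-d}}s.$$
So the level costs $\tilde O(N_{\epsilon'}(s))$ units, apart from failed joins.

*The total.* There are $O(\ln\frac1s)$ levels. By (5), all failed joins together cost $O(s^{-2\beta}\ln\frac1s)$ units. Step 3 of Algorithm 1 costs $|Z|=\tilde O(w^{1-d})$ units, and $w^{1-d}\le N_{\epsilon'}(s)$.

Hence scale $s$ uses $\tilde O(N_{\epsilon'}(s))$ labels and $\tilde O(N_{\epsilon'}(s)/f(s))$ queries. Summing over the $O(1)$ rounds and the $O(\ln\frac1\epsilon)$ scales $s\ge\epsilon'$ proves the theorem. ∎

*Proof of Theorem 9.* Write $a=\alpha+2\beta$ and $\rho=\rho(\alpha,\beta)$. For $d=1$ we have $\rho=a$, and Theorems 2 and 4 apply.

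For $d\ge2$, by Theorems 5 and 8 it suffices to prove that, for every $\alpha\ge0$,
$$\epsilon^{-\rho}\le\sup_{\epsilon\le s\le1}s^{-\alpha}N_\epsilon(s)\le2\epsilon^{-\rho}.$$
Both $1$ and $w^{1-d}$ are at most $s/\epsilon$, so
$$s^{-\alpha}N_\epsilon(s)\le2s^{1-a}/\epsilon.\tag{6}$$
If $a\ge1$, the right side is at most $2\epsilon^{-a}$, and $s=\epsilon$ gives the lower bound.

Let $a<1$. Put $D=1+(d-1)(1-2\beta)\in(1,d]$ and $s_*=\epsilon^{1/D}$, so that $s_*^{1-a}/\epsilon=\epsilon^{-\rho}$. At $s=s_*$ we have $w=s_*^{1-2\beta}$. The two terms of the minimum in $N_\epsilon$ then agree, and $w^{1-d}=s_*/\epsilon$. This gives the lower bound.

For $s\le s_*$, the upper bound follows from (6). For $s\ge s_*$,
$$s^{-\alpha}N_\epsilon(s)\le s^{-a}+(s/\epsilon)^{\frac{d-2}{d-1}}s^{-1-\alpha}.$$
Both terms are nonincreasing in $s$, and each is at most $\epsilon^{-\rho}$ at $s_*$.

Finally, the perfect labeler has exponent 1. Theorem 3 gives the lower bound, and querying all of $\mathcal P$ gives the upper bound by (2). ∎

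## B Proof of lower bounds

Fix an $(\epsilon,\delta)$-correct algorithm with $\delta\le1/40$. Call two sets *separated* if their symmetric difference has volume greater than $2\epsilon$. No output is accurate for both of two separated sets.

**Lemma 6.** *Let $G_1,\dots,G_J\in\mathcal H$ each be separated from $G\in\mathcal H$. Suppose the responses under $G_j$ and $G$ agree outside a set $S_j$, and that the sets $S_j$ are disjoint. Then, on $G$, the algorithm makes more than $J/4$ queries with probability at least $\frac12$.*

*Proof.* Otherwise, with probability at least $\frac12-\delta$, it stops with an accurate output after at most $J/4$ queries. By averaging, there is a $j$ for which it does so without querying $S_j$ with probability at least $\frac34(\frac12-\delta)>\delta$. This event has the same probability under $G_j$, where it is a failure. ∎

For $s\in(4\epsilon,1]$, let $I=[\frac12-\frac s4,\frac12+\frac s4]$. Define a slab and its pair of bounding sheets by
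$$S=\{x\in\mathcal X:x_d\in I\},\qquad G_0=\{x\in\mathcal X:x_d\in\partial I\}.$$
Both belong to $\mathcal H$. They are separated, and both have boundary $G_0$.

Let $P_G(\cdot\mid x)$ be the response distribution of $L_f$ with target $G$. Write $p_0(x)=f(\Delta_{G_0}(x))$, and let
$$h_G(x)=1-\sum_y\sqrt{P_{G_0}(y\mid x)P_G(y\mid x)}.$$
Suppose that $x\in S$ has the same depth under $G$ and $G_0$. If its true labels agree, then $h_G(x)=0$. If they differ, then with $b=C\Delta_{G_0}(x)^\beta$,
$$h_G(x)=p_0(x)\big(1-\sqrt{1-b^2}\big)\le p_0(x)s^{2\beta}.\tag{7}$$

**Lemma 7.** *Let $G$ be a random member of $\mathcal H$ that is always separated from $G_0$. Suppose that, for all $x$,*
$$\mathbb E_G\,h_G(x)\le p_0(x)\mathbb 1[x\in S]/N.$$
*Then, on $G_0$, with probability at least $\frac12$ the algorithm receives at least $N/1000$ labels and makes at least $N/(4000f(s))$ queries.*

*Proof.* Let $\xi$ be the number of labels received at points of $S$, and put $n=N/1000$. We first show that $\Pr_{G_0}(\xi<n)\le\frac14$.

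Suppose $n\le1$. A transcript with $\xi=0$ has the same likelihood under the targets $G_0$ and $S$. Since these are separated, $\Pr_{G_0}(\xi=0)\le2\delta$.

Suppose $n>1$. Let $\tau$ be the time at which the algorithm stops or receives its $\lceil n\rceil$-th label in $S$, whichever comes first. Under $G_0$, the expectation of $\sum_{t\le\tau}p_0(x_t)\mathbb 1[x_t\in S]$ equals the expected number of labels received in $S$ by time $\tau$. This is at most $2n$. Hence
$$\mathbb E_G\,\mathbb E_{G_0}\sum_{t\le\tau}h_G(x_t)\le\frac{2n}N=\frac1{500}.$$
Let $E$ be the event that the algorithm stops with $\xi<n$ and with an output accurate for $G_0$. Then $\Pr_G(E)\le\delta$ for every value of $G$. Applying Lemma 11 and averaging over $G$ gives
$$\Pr\nolimits_{G_0}(\xi<n)\le\delta+\Pr\nolimits_{G_0}(E)\le\delta+e^{3/2}\delta+\frac{44}{500}\le\frac14.$$

Finally, $p_0\le f(s)$ on $S$. By Markov's inequality, the first $\lfloor n/(4f(s))\rfloor$ queries yield at least $n$ labels in $S$ with probability at most $\frac14$. A union bound completes the proof. ∎

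### B.1 The one-dimensional case

*Proof of Theorem 3.* The argument works in every dimension. Fix $G\in\mathcal H_{k-2}$, and consider the $\lfloor1/(3\epsilon)\rfloor$ disjoint slabs
$$S_j=\{x\in\mathcal X:3\epsilon(j-1)\le x_d<3\epsilon j\}.$$
Each set $G\triangle S_j$ is separated from $G$ and is described by two more linear polynomials. At most two of these sets equal $\emptyset$ or $\mathcal X$. Apply Lemma 6 to the others. ∎

*Proof of Theorem 4.* Take $s=8\epsilon$ and the fixed alternative $G=S$. The responses under $S$ and $G_0$ agree outside $S$, and their depths agree everywhere. By (7), Lemma 7 applies with $N=s^{-2\beta}$. ∎

### B.2 The d-dimensional case

*Proof of Theorem 5.* Put $\epsilon'=2^{d+2}\epsilon$. Fix $s\in[\epsilon',1]$, and let $w=\max\{s,(\epsilon'/s)^{1/(d-1)}\}\le1$. As in the preceding proof, the alternative $G=S$ satisfies Lemma 7 with $N=s^{-2\beta}$. This is the first term of $N_{\epsilon'}(s)$.

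For the second term, draw $u$ uniformly from $(0,\frac12)^{d-1}$, and set
$$B_u=u+[0,w/2]^{d-1},\qquad G_u=G_0\cup(B_u\times I).$$
The set $G_u$ is described by $2d$ linear polynomials. Its volume is $2^{-d}sw^{d-1}\ge4\epsilon$, so it is separated from $G_0$. Its boundary consists of $G_0$ and the wall $\partial B_u\times I$. We bound $h_{G_u}(x)$ in three cases.

- If $x\notin S$, the nearer sheet is at least as close to $x$ as the wall. The depth and label are unchanged, so $h_{G_u}(x)=0$.
- If $x\in S$ and $\operatorname{dist}(\tilde x,\partial B_u)\ge s/4$, the depth is unchanged, because $\Delta_{G_0}\le s/4$ on $S$. By (7), $h_{G_u}(x)\le p_0(x)s^{2\beta}\mathbb 1[\tilde x\in B_u]$.
- At the remaining points, adding the wall can only decrease the depth. Both response distributions then give $\perp$ probability at least $1-p_0(x)$, so $h_{G_u}(x)\le p_0(x)$.

The density of $u$ is $2^{d-1}$, and $s\le w$. So for every $\tilde x$,
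$$\Pr(\tilde x\in B_u)\le w^{d-1},\qquad \Pr\big(\operatorname{dist}(\tilde x,\partial B_u)<s/4\big)\le2^{d-1}(d-1)\,s\,w^{d-2}.$$
Consequently,
$$\mathbb E_u\,h_{G_u}(x)\le p_0(x)\mathbb 1[x\in S]\cdot d2^d\,w^{d-1}\max\{s^{2\beta},s/w\}.$$
Thus Lemma 7 also applies with $N=w^{1-d}\min\{s^{-2\beta},w/s\}/(d2^d)$.

The better of the two alternatives gives $\Omega(N_{\epsilon'}(s))$ labels and $\Omega(N_{\epsilon'}(s)/f(s))$ queries. Take the supremum over $s$. ∎

*Proof of Theorem 6.* Take $s=(2^{d+2}\epsilon)^{1/d}$. Choose $J=\lfloor1/s\rfloor^{d-1}$ disjoint open cubes $D_j\subset[0,1]^{d-1}$ of side $s$. Let $B_j$ be the closed cube of side $s/2$ concentric with $D_j$.

Each set $G_0\cup(B_j\times I)$ has volume $4\epsilon$, so it is separated from $G_0$. By the first two cases of the preceding proof, it has the same labels and depths as $G_0$ outside $D_j\times I$. Apply Lemma 6. ∎

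## C Technical lemmas

### C.1 Semi-algebraic sets

The members of $\mathcal H$ are described by finitely many formulas with real coefficients as parameters. By quantifier elimination [5], the sets $\{\Delta_G\le r\}$ and $\{\Delta_G\ge r\}$ form semi-algebraic families as well. Their complexity is therefore bounded in terms of $d$ and $k$. So are the VC dimensions of these families, of their duals, and of the family of sets $G\triangle G'$ [9].

**Lemma 8.** *There is a constant $K=K(d,k)\ge1$ with the following properties, for every $G\in\mathcal H$.*

*(a) If $Q\subset\mathbb R^d$ is a cube of side $v$ and $0<r\le v$, then $\partial G\cap Q$ can be covered by $K(v/r)^{d-1}$ balls of radius $r$.*

*(b) $\operatorname{vol}\{\Delta_G\le r\}\le4^dKr$ for all $r>0$.*

*(c) Let $M$ be a power of two with $M\ge2\cdot12^dK\kappa$. In every dyadic cube of side $Ms$, at least half of the volume has $\Delta_G\ge\kappa s$.*

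*Proof.* The boundary $\partial G$ lies in the zero set of the product of the nonzero polynomials defining $G$. This is an algebraic set of dimension at most $d-1$, defined by a polynomial of degree at most $k^2$. Part (a) is the covering bound for such sets; see [22, Chapter 5] or [23, Theorem 2.6].

Part (b) is trivial for $r>1$. Otherwise, apply (a) to $\mathcal X$ and double the radii. The resulting balls have total volume at most $Kr^{1-d}(4r)^d$.

For (c), apply (a) with $r=\kappa s$ to the concentric cube of side $3Ms$, and double the radii. The points of the dyadic cube with $\Delta_G<\kappa s$ then have volume at most
$$K(3M/\kappa)^{d-1}(4\kappa s)^d\le(Ms)^d/2.\qquad∎$$

**Lemma 9.**

*(a) There is a pool of $O(\frac1\epsilon\ln\frac1\epsilon)$ points satisfying (2).*

*(b) For $s\le\frac12$, the sets $\{\Delta_G\ge r\}$ have at most $s^{-O(1)}$ distinct intersections with $\Lambda_s$.*

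*(c) There is a constant $q=q(d,k)$ with the following property. For every finite nonempty $V\subset\mathcal H$ and every $r$, there are $G_1,\dots,G_q\in V$ such that, whenever $\min_i\Delta_{G_i}(z)\ge r$, more than half of the $G\in V$ have $\Delta_G(z)\ge r$.*

*Proof.* (a) Draw $n$ independent uniform points. We use the relative deviation inequalities for a class of bounded VC dimension [6, Section 5.1]. With positive probability, all sets $S$ in the class satisfy
$$\operatorname{vol}(S)-\mu(S)\le\eta\sqrt{\operatorname{vol}(S)},\qquad \mu(S)-\operatorname{vol}(S)\le\eta\sqrt{\mu(S)},$$
where $\eta^2=O(\frac{\ln n}n)$. Use $\eta\sqrt y\le(y+\eta^2)/2$, and choose $n$ so that $\eta^2\le\epsilon/8$.

(b) This is Sauer's lemma, since $|\Lambda_s|=s^{-d}$.

(c) The ranges $\{G\in V:\Delta_G(z)<r\}$, for $z\in\mathcal X$, have bounded VC dimension. By the $\varepsilon$-net theorem [13], a subset of $V$ of bounded size meets every range with at least $|V|/2$ members. Take $G_1,\dots,G_q$ to be this subset, with repetitions if necessary. ∎

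**Lemma 10.** *There is a constant $K'=K'(d,k)$ such that, for every dyadic cube $Q$ of side $v$, every $r$, and all $G_1,\dots,G_q\in\mathcal H$, the set*
$$Q\cap\bigcap_{i\le q}\{\Delta_{G_i}\ge r\}$$
*has at most $K'$ connected components. Any two points of one component are joined within it by a path of length at most $K'v$.*

*Proof.* This is a standard property of semi-algebraic sets of bounded complexity [22, Chapter 4]. We recall the argument.

The sets in question are the compact fibers of finitely many semi-algebraic families. Apply Hardt's triviality theorem and the triangulation theorem [5, Chapter 9]. Each fiber is the image of one of finitely many finite simplicial complexes, under a semi-algebraic homeomorphism of bounded complexity. This bounds the number of components.

Two points in one component of such a complex are joined by a polygonal line with a bounded number of segments. Its image is a connected semi-algebraic curve of bounded complexity. The curve therefore meets almost every hyperplane in a bounded number of points. Since it lies in $Q$, the Cauchy–Crofton formula bounds its length by $O(v)$. ∎

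### C.2 A change of measure

**Lemma 11.** *Run one algorithm with two labelers $P_0(\cdot\mid x)$ and $P_1(\cdot\mid x)$. Let $h(x)=1-\sum_y\sqrt{P_0(y\mid x)P_1(y\mid x)}$. Let $\tau$ be a stopping time, and put $\eta=\mathbb E_0\sum_{t\le\tau}h(x_t)$. If the event $E\subset\{\tau<\infty\}$ is determined by the algorithm's randomness and the first $\tau$ responses, then*
$$\Pr\nolimits_0(E)\le e^{3/2}\Pr\nolimits_1(E)+44\eta.$$

*Proof.* We may assume $\eta<\infty$, and we work under $\Pr_0$. For $t\le\tau$, put
$$r_t=\sqrt{P_1(y_t\mid x_t)/P_0(y_t\mid x_t)}-1,\qquad h_t=h(x_t).$$
Set both to zero for $t>\tau$. Given the past and $x_t$, the variable $r_t$ has mean $-h_t$ and second moment at most $2h_t$. Thus $\sum_t(r_t+h_t)$ is a martingale whose second moment is at most $2\eta$.

By the inequalities of Markov and Chebyshev, the three bounds
$$\sum_tr_t^2\le\tfrac14,\qquad\sum_th_t\le\tfrac14,\qquad\Big|\sum_t(r_t+h_t)\Big|\le\tfrac14$$
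hold together except with probability $8\eta+4\eta+32\eta=44\eta$.

When they hold, every $|r_t|\le\frac12$, so $\ln(1+r_t)\ge r_t-r_t^2$. The likelihood ratio $\prod_{t\le\tau}(1+r_t)^2$ is then at least $e^{-3/2}$. Integrating it over the part of $E$ on which the three bounds hold gives the claim. ∎
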